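\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{Improper Agnostic Learning of Parities under the Uniform Distribution\\
with $\tilde\Theta(\epsilon^{-4/3})$ Quantum Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time quantum algorithm that agnostically learns parities under the uniform distribution, to excess error $\epsilon$, with $\tilde O(\epsilon^{-4/3})$ membership queries. The bound does not depend on the number $n$ of variables. The algorithm is improper: its hypothesis is a threshold of $O(\epsilon^{-2/3})$ parities. The best previous bound we know of is $\tilde O(\epsilon^{-2})$. We also prove a lower bound of $\Omega(\epsilon^{-4/3})$ for $n\ge 5\log_2(1/\epsilon)$. It allows arbitrary hypotheses, and it holds even if the target is a parity with random persistent noise.
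\end{abstract}

\section{Introduction}

In this paper we determine, up to logarithmic factors, how many quantum membership queries are needed to agnostically learn parities under the uniform distribution. The learner queries an arbitrary Boolean function $f$ of $n$ variables. It must output a hypothesis, of any form, whose correlation with $f$ is at least $\gamma-\epsilon$. Here $\gamma$ is the largest correlation of $f$ with a parity or a negated parity. For $n\ge5\log_2(1/\epsilon)$ the answer is $\tilde\Theta(\epsilon^{-4/3})$.

This is the task of the inner algorithm in Jackson's Harmonic Sieve \cite{j97}. The booster supplies a reweighted target that is correlated with some parity, and it accepts any hypothesis of comparable correlation. Classically the task is solved by the methods of Goldreich and Levin \cite{gl89} and of Kushilevitz and Mansour \cite{km93}. The version of Levin \cite{l93} and Bshouty et al.\ \cite{bjt99} makes $\tilde O(n/\epsilon^2)$ queries. A classical learner needs $\Omega(1/\epsilon^2)$ queries just to find the sign of a bias of order $\epsilon$.

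Quantum Fourier sampling, as used by Bshouty and Jackson \cite{bj99}, removes the factor $n$. Adcock and Cleve \cite{ac02} went further and found a parity of correlation $\gamma$ with $O(1/\gamma)$ queries, but they need an equivalence oracle that recognizes the answer. Jackson, Tamon and Yamakami \cite{jty02} built a quantum Sieve on this algorithm. They simulated the equivalence oracle with a sample of size $\tilde O(1/\gamma^2)$, so a single call to their weak learner still has quadratic cost. Bera and Tharrmashastha \cite{bt22} estimate $\gamma$ with $\tilde O(1/(\epsilon\gamma))$ queries, which is again quadratic when $\gamma$ is of order $\epsilon$. They record $\Omega(1/\epsilon)$ as the best lower bound for that estimation problem. It was therefore natural to ask whether the Adcock--Cleve speedup survives without the equivalence oracle. We show that part of it does, and we find exactly how much.

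Our learner combines two algorithms. Which one succeeds depends on the fourth moment $\kappa=\sum_S\hat f(S)^4$. Both begin with about $\gamma^{-4/3}$ Fourier samples. When $\kappa$ is above roughly $\gamma^{8/3}$, the first algorithm makes weak guesses at the signs of the sampled coefficients. A vote of the resulting signed parities predicts $f$ at least as well as the best parity, which it never has to find. When $\kappa$ is below this threshold, the second algorithm finds an almost best parity. It keeps the samples in superposition and tests all of them at once, at about the cost of testing one. At the threshold, both algorithms use about $\gamma^{-4/3}$ queries.

Several ingredients are borrowed. Fourier samples were used as weak predictors by Arunachalam et al.\ \cite{aggos21}; see also Oliveira \cite{o26}. Reading signs by interference with a known state appears in the tomography algorithm of Kerenidis and Prakash \cite{kp20}. Our search follows the plan of the distinctness algorithms of Ambainis \cite{a07} and Belovs \cite{b12}. It is implemented with the Feynman--Kitaev clock \cite{ksv02}, the gap amplification of Somma and Boixo \cite{sb13}, and state preparation along a slowly varying path \cite{at03,wa08}.

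The upper bound extends, apart from running time, to every finite class of pairwise uncorrelated Boolean functions under any known distribution. It also lowers the cost of one call to the weak learner of the Sieve. We do not claim it for learners that must always output a parity. Nor do we claim a better total for the whole Sieve, where one sample is shared by many calls.

Finally, we prove the matching lower bound. Its hard instance is a parity with random persistent noise, so in this model adversarial noise is no more costly than random noise, up to logarithmic factors. The proof uses only pairwise independence. For a class that supports a $2j$-wise independent distribution it gives $\Omega(\epsilon^{-2+2/(j+2)})$, under the same condition on $n$.

\section{Preliminaries}

Let $f:\{0,1\}^n\to\{-1,1\}$. A membership query is the unitary $\ket{x,b}\mapsto f(x)^b\ket{x,b}$, where $b\in\{0,1\}$. To cover reweighted targets, we work with a function $g(x)=\omega(x,f(x))\in[-1,1]$, where $\omega$ is known and efficiently computable. The main case is $g=f$. Write $\ip gh=\Exp_x[g(x)h(x)]$ for uniform $x$, and put
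\[
\mu_S=\ip g{\chi_S},\qquad \gamma=\max_S|\mu_S|,\qquad \kappa=\sum_S\mu_S^4 ,
\]
where the $\chi_S$ are the parities. Parseval's identity gives $\sum_S\mu_S^2\le1$, and hence $\kappa\le\gamma^2$. Given $0<\epsilon<1$, an \emph{agnostic learner} outputs, with probability at least $2/3$, a Boolean $h$ with $\ip gh\ge\gamma-\epsilon$. For $g=f$, this says that the error of $h$ exceeds that of the best signed parity by at most $\epsilon/2$.

Throughout, $\ell=\lceil C\log_2(2/\epsilon)\rceil$ for a sufficiently large absolute constant $C$. In our own bounds, $\tilde O$ hides only powers of $\ell$.

Two queries implement a unitary $U$ on $n+1$ qubits with
\[
\psi:=U\ket0=(H^{\otimes n}\otimes I)\,2^{-n/2}\sum_x\ket x\Big(g(x)\ket0+\sqrt{1-g(x)^2}\,\ket1\Big),
\]
where $H$ is the Hadamard gate. The amplitude of $\ket{S,0}$ in $\psi$ is $\mu_S$. We call this basis state the \emph{label} $S$. For every other basis state $i$ we set $\mu_i=0$ and $\chi_i=0$.

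A \emph{block-encoding} of a matrix $B$ with normalization $\beta$ is a circuit in which $B/\beta$ is the block selected by setting the ancillas to zero. Vectors are matrices with one column. Block-encodings can be added and multiplied, and their normalizations add and multiply. A \emph{reflection} about a projector $\Pi$ is a unitary $I-(1-e^{i\phi})\Pi$, with $\phi$ of our choice. We use four standard facts, each with polynomial overhead in time.

\begin{enumerate}
\item[F1.] \cite{bhmt02} For a known Boolean $h$, one can estimate $\ip gh$ within $\eta$, with failure probability $\xi$, using $O(\eta^{-1}\log(1/\xi))$ queries.
\item[F2.] \cite{gslw19} Suppose a vector $v$ with $\|v\|\le1/2$ has a block-encoding with normalization $\beta\ge1$. Then $O(\beta\log(\beta/\xi))$ uses of it and its inverse give a block-encoding, with normalization 1, of a vector within $\xi$ of $v$.
\item[F3.] \cite{gslw19} Suppose $B$ has a block-encoding with normalization $\beta$. Suppose one right singular vector $z$ has singular value at most $\Delta/2$, and all the others have singular value at least $\Delta$. Then $O((\beta/\Delta)\log(1/\xi))$ uses implement a reflection about $z$ within $\xi$.
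\item[F4.] \cite{ylc14} If $\Psi$ is a unit vector and $\|\Pi\Psi\|\ge a$, then $O(a^{-1}\log(1/\xi))$ reflections about $\Psi$ and $\Pi$ map $\Psi$ to within $\xi$ of $\Pi\Psi/\|\Pi\Psi\|$, up to a phase.
\end{enumerate}

Both of our algorithms keep a list $(i_1,\dots,i_t)$ of basis states. Call the list \emph{good} if no label occurs in it more than $\ell$ times. The point of the next lemma is that the normalization does not grow with $t$.

\begin{lemma}\label{lem:list}
(a) Controlled on a good list, the vector $\sum_{a=1}^t\mu_{i_a}\ket a$ has a polynomial-size block-encoding with normalization $\sqrt\ell$ that makes two queries.

(b) Let $\epsilon/2\le\Gamma\le1$ and $t=\lceil\Gamma^{-4/3}\rceil$. If the entries of a list are i.i.d.\ and every label has probability at most $2\Gamma^2$, then the list is good except with probability $2^{-\ell}$.
\end{lemma}
\begin{proof}
(a) Prepare $\psi$ and a uniform superposition over $r\in\{1,\dots,\ell\}$. Replace the pair $(S,r)$ by the position $a$ of the $r$th occurrence of $S$ in the list. This is reversible, since $a$ and the list determine $(S,r)$. Flag a failure if there is no such position or if the state is not a label.

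(b) Let $q_S$ be the probability of $S$, so that $tq_S\le4$. A union bound gives failure probability at most $\sum_S(tq_S)^{\ell+1}/(\ell+1)!\le t4^\ell/\ell!\le2^{-\ell}$.
\end{proof}

\section{A quantum predictor for large fourth moment}

In this section we show how to predict $g$ when $\kappa$ is large. The algorithm {\tt Predict} is given in Figure~\ref{fig:predict}.

Its basic step is the following. Fix a good list, let $v_a=\mu_{i_a}/\nu$, and suppose $\|v\|\le1/2$. By Lemma~\ref{lem:list}(a) and F2, we can block-encode $v$ with normalization 1 and error $2^{-\ell}$ using $\tilde O(1/\nu)$ queries. Put a control qubit in the state $\ket+$. On control 0 prepare $t^{-1/2}\sum_a\ket a$, and on control 1 apply the block-encoding. Then apply $H$ to the control and measure everything.

If the ancillas are zero, we obtain an index $a$ and a control bit $b$. We put $\sigma=(-1)^b$ and return the function $Y=\sigma\chi_{i_a}$. Otherwise we return $Y=0$. We call $Y$ a \emph{signed sample}. If the block-encoding is exact, the outcome $(a,\sigma)$ has probability $(t^{-1/2}+\sigma v_a)^2/4$. Therefore
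\begin{equation}\label{eq:signed}
\Exp[Y\mid\text{list}]=\frac1{\nu\sqrt t}\sum_{a=1}^t\mu_{i_a}\chi_{i_a}.
\end{equation}

\begin{figure}[t]
{\bf Input:} Parameters $\epsilon\le\Gamma\le1$ and $\ell\,\Gamma^{8/3}\le K\le\Gamma^2$\\
{\bf Output:} A set of Boolean hypotheses
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $t\leftarrow\lceil\Gamma^{-4/3}\rceil$, \ $\nu\leftarrow4\sqrt{tK}$, \ $m\leftarrow\lceil2^{12}\ell\,\Gamma^2/K\rceil$, \ $D\leftarrow\sqrt{m\ell}$.
\item Measure $t$ copies of $\psi$ to obtain a list. Stop if the list is not good.
\item Draw independent signed samples $Y_1,\dots,Y_m$ and let $G=Y_1+\dots+Y_m$.
\item Return $\sign(G-\tau)$ for every $\tau\in\mathbb Z+\frac12$ with $|\tau|\le D+\frac12$.
\end{enumerate}
\hrule
\caption{The {\tt Predict} algorithm.}\label{fig:predict}
\end{figure}

\begin{lemma}\label{lem:predict}
${\tt Predict}(\Gamma,K)$ makes $\tilde O(\Gamma^{-4/3})$ queries. It returns $\tilde O(\Gamma^{-1/3})$ hypotheses, each a threshold of $O(\Gamma^{-2/3})$ parities. If $\gamma\le\Gamma$ and $K\le\kappa\le2K$, then with probability at least $0.9$ one of them has correlation at least $\Gamma$ with $g$.
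\end{lemma}
\begin{proof}
The conditions on $K$ give
\begin{equation}\label{eq:params}
m\le2^{13}\Gamma^{-2/3},\qquad tK\ge\ell\,\Gamma^{4/3}.
\end{equation}
So the number of queries is $2t+\tilde O(m/\nu)=\tilde O(\Gamma^{-4/3})$, and the claims about the hypotheses follow. We may treat the block-encoding of $v$ as exact, which changes probabilities by $O(m2^{-\ell})$.

\emph{The list.} Let $V=\sum_a\mu_{i_a}^2$. Its mean is $t\kappa$, and its variance is at most $t\sum_S\mu_S^6\le t\Gamma^2\kappa$. By Chebyshev's inequality and (\ref{eq:params}), $|V-t\kappa|\le t\kappa/2$ except with probability $4\Gamma^2/(t\kappa)\le4/\ell$. Let $\mathcal E$ be the event that this holds and that the list is good. On $\mathcal E$ we have $tK/2\le V\le3tK$. Hence $\|v\|\le1/2$, as the sampling step requires.

\emph{The correlation of $G$.} For any list, define
\[
G_1=\frac m{4t\sqrt K}\sum_a\mu_{i_a}\chi_{i_a},\qquad\text{and let}\qquad
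G_0=\Exp[G_1]=\frac m{4\sqrt K}\sum_S\mu_S^3\chi_S .
\]
By (\ref{eq:signed}), $G_1$ is the conditional mean of $G$ for every list in $\mathcal E$. For such a list, the choice of $m$ gives
\[
\ip g{G_1}=\frac{mV}{4t\sqrt K}\ge\frac{m\sqrt K}8\ge8\Gamma D .
\]
Each $\ip g{Y_r}$ lies in $[-\Gamma,\Gamma]$. So the conditional variance of $\ip gG$ is at most $m\Gamma^2=\Gamma^2D^2/\ell$. Thus $\ip gG\ge4\Gamma D$ except with conditional probability $1/(16\ell)$.

\emph{Clipping.} We must show that this correlation does not come from a few points where $|G|$ is very large. Clipping $G$ to $[-D,D]$ changes it at each point by
\[
(|G|-D)_+\le(|G-G_1|-D/3)_++(|G_1-G_0|-D/3)_++(|G_0|-D/3)_+ .
\]
Fix a point $x$. Given a list in $\mathcal E$, Hoeffding's inequality gives $\Pr[|G(x)-G_1(x)|>y]\le2e^{-y^2/2m}$. The same tail bound holds for $G_1(x)-G_0(x)$ over the choice of the list. Indeed, $G_1(x)$ is a sum of $t$ independent terms bounded by $m\Gamma/(4t\sqrt K)$, and $m^2\Gamma^2/(16tK)\le m$ by (\ref{eq:params}). So each of the first two terms contributes, in expectation, at most
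\[
\int_{D/3}^\infty2e^{-y^2/2m}\,dy\le\frac{6m}De^{-\ell/18}\le De^{-\ell/18}.
\]
For the third term, use $(|z|-c)_+\le z^2/(4c)$ and Parseval's identity:
\[
\Exp_x(|G_0|-D/3)_+\le\frac3{4D}\cdot\frac{m^2}{16K}\sum_S\mu_S^6
\le\frac{3m^2\Gamma^2}{32D}\le\frac{2^{10}\Gamma^{4/3}}\ell\,D .
\]
For large $C$ the three contributions sum to at most $\Gamma D/50$. By Markov's inequality, the probability that $\mathcal E$ holds and $\Exp_x(|G|-D)_+>\Gamma D$ is at most $1/50$.

Hence, with probability at least $0.9$, the function $G/D$ clipped to $[-1,1]$ has correlation at least $3\Gamma$ with $g$. This clipped function is the average of $\sign(G-\tau)$ over uniform $\tau\in[-D,D]$. Since $G$ takes integer values, it is a convex combination of the returned hypotheses. One of them therefore has correlation at least $3\Gamma$.
\end{proof}

\section{A query-efficient quantum search algorithm}

In this section we find an almost best parity when $\kappa$ is small.

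\begin{lemma}\label{lem:search}
Let $\epsilon/2\le\Gamma\le1$, and let $L$ be even with $\ell\le L\le18\ell/\epsilon$. The algorithm ${\tt Search}(\Gamma,L)$ of Figure~\ref{fig:search} makes $\tilde O(L\Gamma^{-4/3})$ queries. If
\[
(1-1/L)\Gamma\le\gamma\le\Gamma\qquad\text{and}\qquad\kappa\le7\ell\,\Gamma^{8/3},
\]
then with probability at least $0.9$ it returns $S$ with $|\mu_S|\ge(1-\ell/L)\Gamma$.
\end{lemma}

The rest of the section proves this lemma. The circuit depends only on the parameters, so its cost is the same whether or not the two conditions hold. We assume that they do.

Let $u_i=\mu_i/\Gamma\in[-1,1]$. The algorithm has $t=\lceil\Gamma^{-4/3}\rceil$ \emph{slots}. A slot consists of a register for a basis state $i$ and a clock with values $0,\dots,L$. For $0\le\theta\le1$, define vectors on one slot by
\[
w_0=\psi\otimes\ket0,\qquad
w'=\frac1{\sqrt L}\sum_S\sum_{j=1}^L\mu_Su_S^j\,\ket S\ket j,\qquad
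w_\theta=w_0+\theta w' .
\]
The vectors $w_0$ and $w'$ are orthogonal, and
\begin{equation}\label{eq:wnorm}
\|w'\|^2\le\sum_S\mu_S^2u_S^2=\kappa/\Gamma^2\le1 .
\end{equation}
Let $\hat w_\theta=w_\theta/\|w_\theta\|$ and $\Psi_\theta=\hat w_\theta^{\otimes t}$. The factor $u_S^j$ acts as a filter: only labels with $|u_S|$ close to 1 have noticeable amplitude at large clock values. Call a slot \emph{late} if its clock exceeds $L/2$.

\begin{figure}[t]
{\bf Input:} Parameters $\Gamma$ and $L$ as in Lemma~\ref{lem:search}\\
{\bf Output:} A label $S$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Prepare $\Psi_0$ from $t$ copies of $\psi$. Let $r=\lceil4\sqrt\ell\,\Gamma^{-1/3}\rceil$.
\item For $k=1,\dots,r$, use F4 to map $\Psi_{(k-1)/r}$ to $\Psi_{k/r}$.
\item Use F4 to amplify the part of $\Psi_1$ in which some slot is late.
\item Measure, and return the label in the first late slot (any label if there is none).
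\end{enumerate}
\hrule
\caption{The {\tt Search} algorithm.}\label{fig:search}
\end{figure}

\subsection{Reflecting about all slots at once}

\begin{lemma}\label{lem:reflect}
For each $\theta\in[0,1]$, a reflection about $\Psi_\theta$ can be implemented within error $O(L\sqrt t\,2^{-\ell/2})$ using $\tilde O(L/\Gamma)$ queries and polynomial time.
\end{lemma}
\begin{proof}
Let $c_0=\theta/\sqrt L$, let $c_j=1$ for $1\le j<L$, and let $c_L=0$. On one slot, define
\[
J\ket i\ket j=c_ju_i\ket i\ket{j+1},\qquad A=I-w_0w_0^\dagger-J .
\]
Since $Jw_\theta=\theta w'$, we have $Aw_\theta=0$. Also $\|J\|\le1$ and $J^{L+1}=0$, so $\|(I-J)^{-1}\|\le L+1$. Put $\Delta=1/(L+1)$. For $z$ orthogonal to $w_0$ we get $\|Az\|=\|(I-J)z\|\ge\Delta\|z\|$. By the min-max principle, $A$ has only one singular value below $\Delta$. Thus $A^\dagger A\succeq\Delta^2(I-\hat w_\theta\hat w_\theta^\dagger)$.

Let $A_a$ denote $A$ acting on slot $a$, and let $\cA=\sum_{a=1}^t\ket a\otimes A_a$. Then
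\[
\cA\Psi_\theta=0,\qquad\|\cA\|\le2\sqrt t,\qquad
\cA^\dagger\cA=\sum_aA_a^\dagger A_a\succeq\Delta^2(I-\Psi_\theta\Psi_\theta^\dagger).
\]

Next we restrict to good lists. Let $P$ project onto the basis states whose $t$ entries form a good list. In $\hat w_\theta$, the label $S$ has probability at most $2\mu_S^2$. So Lemma~\ref{lem:list}(b) gives $\|(I-P)\Psi_\theta\|\le2^{-\ell/2}$. Define $\cB z=(\cA Pz)\oplus((I-P)z)$. Then
\[
\cB^\dagger\cB=P\cA^\dagger\cA P+(I-P)\succeq\Delta^2(I-P\Psi_\theta\Psi_\theta^\dagger P),
\qquad\|\cB\Psi_\theta\|\le(2\sqrt t+1)2^{-\ell/2}\le\Delta/2 .
\]
The first inequality shows that $\cB$ has at most one singular value below $\Delta$. The second shows that it has one of size at most $\Delta/2$. The component of $\Psi_\theta$ orthogonal to the corresponding singular vector has norm at most $\|\cB\Psi_\theta\|/\Delta=O(L\sqrt t\,2^{-\ell/2})$.

It remains to block-encode $\cB$. The projector $P$ needs no queries, and $\cA P$ is the difference of two terms.

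The first term is $\sum_a\ket a\otimes(I-w_0w_0^\dagger)_aP$. Prepare a uniform superposition over $a$ and swap slot $a$ into a fixed place. Apply $U^\dagger$, flag a failure if the slot is all zero, apply $U$, and swap back. This takes four queries and has normalization $\sqrt t$.

The second term is $\sum_a\ket a\otimes J_aP$. Use Lemma~\ref{lem:list}(a) to produce $\sum_a\mu_{i_a}\ket a$, controlled on the list. Then, controlled on $a$, multiply by $c_j$, where $j$ is the clock of slot $a$, and advance that clock. This takes two queries and has normalization $\sqrt\ell/\Gamma$.

Since $\sqrt t=O(1/\Gamma)$, the operator $\cB$ has a block-encoding with normalization $O(\sqrt\ell/\Gamma)$ that makes $O(1)$ queries. Now apply F3 with $\xi=2^{-\ell}$.
\end{proof}

\subsection{Preparing and measuring the state}

We now finish the proof of Lemma~\ref{lem:search}. The vector $\hat w_\theta$ lies in a fixed plane, at angle $\arctan(\theta\|w'\|)$ from $w_0$. Increasing $\theta$ by $1/r$ turns it by at most $\|w'\|/r$. By (\ref{eq:wnorm}),
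\[
\ip{\Psi_{(k-1)/r}}{\Psi_{k/r}}\ge1-\frac{t\kappa}{2\Gamma^2r^2}
\ge1-\frac{14\ell\,\Gamma^{-2/3}}{2r^2}\ge\frac12 .
\]
This is the only place where we need $\kappa$ to be small. By F4 with $\xi=2^{-\ell}$, Step 2 takes $O(r\ell)=\tilde O(\Gamma^{-1/3})$ reflections.

Let $S^*$ attain $\gamma$. Then $\mu_{S^*}^2\ge\Gamma^2/4$, and $u_{S^*}^{2j}\ge(1-1/L)^{2L}\ge1/16$ for all $j\le L$. Since $\|w_1\|^2\le2$, a slot in the state $\hat w_1$ is late with probability
\[
p\ge\frac12\cdot\frac{\Gamma^2}4\cdot\frac12\cdot\frac1{16}=\frac{\Gamma^2}{256}.
\]
So some slot of $\Psi_1$ is late with probability $1-(1-p)^t\ge\Gamma^{2/3}/512$. Step 3 therefore takes $\tilde O(\Gamma^{-1/3})$ reflections as well.

Call a label \emph{bad} if $|u_S|<1-\ell/L$. The probability that a slot is late and has a bad label is at most $\sum_S\mu_S^2(1-\ell/L)^L\le e^{-\ell}$. The slots of $\Psi_1$ are independent, so the first late slot is distributed as one slot conditioned on being late. Its label is bad with probability at most $256e^{-\ell}/\Gamma^2<0.01$.

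The number of reflections, $L$ and $t$ are all polynomial in $\ell/\epsilon$. So for large $C$ the errors from F4 and Lemma~\ref{lem:reflect} sum to less than $0.01$. The number of queries is $2t+\tilde O(\Gamma^{-1/3})\cdot\tilde O(L/\Gamma)=\tilde O(L\Gamma^{-4/3})$. \qed

\section{A quantum agnostic learning algorithm}

We now combine {\tt Predict} and {\tt Search}. The learner {\tt QAP} of Figure~\ref{fig:qap} knows neither $\gamma$ nor $\kappa$. It runs both algorithms at every scale and keeps the best result.

\begin{figure}[t]
{\bf Input:} Accuracy $\epsilon$ and a quantum membership oracle for $f$\\
{\bf Output:} A Boolean $h$ with $\ip gh\ge\gamma-\epsilon$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Start with the two constant functions as candidates.
\item For each $\Gamma_0\in\{1,\frac12,\frac14,\dots\}$ with $\Gamma_0\ge\epsilon$:
\begin{enumerate}\setlength{\itemsep}{0pt}
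\item For each $K=2^k\ell\,\Gamma_0^{8/3}\le\Gamma_0^2$, $k=0,1,\dots$, add the output of ${\tt Predict}(\Gamma_0,K)$ to the candidates.
\item Let $S$ be any label and let $\eta=\Gamma_0$. While $\eta>\epsilon/2$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Let $L=2\lceil4\ell\,\Gamma_0/\eta\rceil$, and let $y$ estimate $|\mu_S|$ within $\eta$.
\item Cover $[y-\eta,y+2\eta]\cap[\Gamma_0/2,\Gamma_0]$, endpoints included, by a grid of $O(\ell)$ points with spacing at most $\Gamma_0/(2L)$.
\item Run ${\tt Search}(\Gamma,L)$ independently $\ell$ times for each grid point $\Gamma$.
\item Estimate $|\mu_{S'}|$ within $\eta/8$ for $S'=S$ and for each output $S'$. Replace $S$ by the label with the largest estimate, and halve $\eta$.
\end{enumerate}
\item Add $\chi_S$ and $-\chi_S$ to the candidates.
\end{enumerate}
\item Estimate the correlation of each candidate within $\epsilon/4$, and return the best.
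\end{enumerate}
\hrule
\caption{The quantum agnostic parity learner {\tt QAP}.}\label{fig:qap}
\end{figure}

\begin{theorem}\label{thm:upper}
Under the uniform distribution, {\tt QAP} outputs with probability at least $2/3$ a Boolean $h$ with $\ip gh\ge\gamma-\epsilon$. It makes $\tilde O(\epsilon^{-4/3})$ quantum membership queries, independently of $n$, and runs in time polynomial in $n$ and $1/\epsilon$. The hypothesis is a threshold of $O(\epsilon^{-2/3})$ parities.
\end{theorem}
\begin{proof}
Make every estimate using F1 with failure probability $2^{-\ell}$. With probability at least $0.99$ they are all accurate, and we assume so. It is then enough that some candidate has correlation at least $\gamma-\epsilon/2$.

There is one exception, the case $\gamma\le\epsilon$, where it is enough to return a hypothesis of correlation at least $\gamma-\epsilon$. If $\gamma\le\epsilon/2$, one of the constants has correlation at least $0\ge\gamma-\epsilon/2$. To dispose of the remaining range, we run the loop in Step 2, and its subroutines, with $\epsilon/2$ in place of $\epsilon$. This changes only constant factors. So we may assume that the loop reaches a scale with $\Gamma_0/2<\gamma\le\Gamma_0$, and we consider that scale.

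Suppose first that $\kappa\ge\ell\,\Gamma_0^{8/3}$. Since $\kappa\le\Gamma_0^2$, one value of $K$ in Step 2(a) satisfies $K\le\kappa\le2K$. By Lemma~\ref{lem:predict}, with probability at least $0.9$ we obtain a candidate of correlation at least $\Gamma_0\ge\gamma$.

Suppose instead that $\kappa<\ell\,\Gamma_0^{8/3}$. Then $\kappa\le7\ell\,\Gamma^{8/3}$ at every grid point $\Gamma$. We claim that Step 2(b) maintains $|\mu_S|\ge\gamma-\eta$. This is true at the start. If it is true before an iteration, then $\gamma$ lies in the interval covered by the grid. The smallest grid point $\Gamma\ge\gamma$ satisfies $\Gamma-\gamma\le\Gamma_0/(2L)\le\Gamma/L$, so Lemma~\ref{lem:search} applies to it. Except with probability $10^{-\ell}$, some output $S'$ has
\[
|\mu_{S'}|\ge\Gamma-\ell\,\Gamma/L\ge\gamma-\eta/8 .
\]
Choosing by the estimates loses at most $\eta/4$ more, so the claim holds for $\eta/2$. When the loop ends, one of $\pm\chi_S$ has correlation at least $\gamma-\epsilon/2$.

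At scale $\Gamma_0$ there are $\tilde O(1)$ calls to the two subroutines, and $L=\tilde O(\Gamma_0/\epsilon)$. These calls cost $\tilde O(\Gamma_0^{-1/3}/\epsilon)$ queries. The scale contributes $\tilde O(\Gamma_0^{-1/3})$ candidates, and testing them costs the same. Summing over the scales gives $\tilde O(\epsilon^{-4/3})$. Every circuit used has polynomial size.
\end{proof}

The proof of the query bound uses only that the parities are Boolean and orthonormal. Let $\mathcal H$ be any finite class of Boolean functions that are pairwise uncorrelated under a known distribution $\mathcal D$. The states $\sum_x\sqrt{\mathcal D(x)}\,h(x)\ket x$, for $h\in\mathcal H$, are orthonormal. So a known unitary maps them to distinct basis states. Use this unitary in place of $H^{\otimes n}$, and the amplitudes $\sqrt{\mathcal D(x)}$ in place of $2^{-n/2}$. This gives the following.

\begin{corollary}
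Every finite class of Boolean functions that are pairwise uncorrelated under a known distribution is improperly agnostically learnable under that distribution with $\tilde O(\epsilon^{-4/3})$ quantum membership queries, whatever its size. No bound on running time is claimed.
\end{corollary}

\subsection{Weak hypotheses over smooth distributions}

Let $f$ be a DNF formula with $s$ terms. Let $M(x)\in[0,1]$ be a boosting weight that is efficiently computable from $x$ and $f(x)$. Suppose $\Exp[M]\ge\rho$, and let $\mathcal D$ be the distribution proportional to $M$. Jackson \cite{j97} showed that some parity has $|\Exp_{\mathcal D}[f\chi_S]|\ge1/(2s+1)$. So $g=Mf$ has $\gamma\ge\Exp[M]/(2s+1)$.

Apply Theorem~\ref{thm:upper} with $\epsilon=\rho/(4s+2)$. We obtain $h$ with $\Exp_{\mathcal D}[fh]\ge1/(4s+2)$ from $\tilde O((s/\rho)^{4/3})$ queries. One call to the weak learner of \cite{jty02}, including its sample, uses $\tilde O((s/\rho)^2)$.

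\section{Lower bounds}

In this section we show that the exponent $4/3$ is optimal. A random Boolean function is \emph{$k$-wise independent} if its values at any $k$ distinct points are independent uniform signs. A \emph{$\beta$-noisy copy} of a Boolean function $h$ is a random Boolean function $f$ whose values are independent, with $\Exp[f(x)]=\beta h(x)$. The noise is persistent: $f$ is drawn once and then queried.

Zhandry \cite{z12} observed that $2T$-wise independence fools $T$ quantum queries. We show that, after noise is added, far less independence is enough. The proof truncates the Taylor series of the state in the noise parameter. Higher-order differences of states are used in a related way by Ambainis et al.\ \cite{akv26}.

\begin{lemma}\label{lem:fool}
Let $j\ge1$ and $0<\alpha\le1$, and let $h$ be $2j$-wise independent. Suppose an algorithm with $T\ge1$ queries accepts a $(\sin\alpha)$-noisy copy of $h$ with probability $p_1$, and accepts a uniformly random function with probability $p_0$. Then
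\[
|\sqrt{p_1}-\sqrt{p_0}|\le4e(j+1)\,\alpha^{j+1}T^{1+j/2}.
\]
\end{lemma}
\begin{proof}
Defer all measurements. After $r\le T$ queries the state has the form $\sum_{|A|\le r}v_{r,A}\prod_{x\in A}f(x)$, where $A$ ranges over sets of points and the vectors $v_{r,A}$ do not depend on $f$ \cite{bbcmw01}. Averaging its squared norm over uniform $f$ gives $\sum_A\|v_{r,A}\|^2=1$.

For each point $x$, add a qubit in the state $\ket0$, with Pauli operators $X_x$ and $Z_x$. For complex $z$ put
\[
R_x(z)=\cos z\;X_x+h(x)\sin z\;Z_x .
\]
These operators commute for different $x$, and $R_x(z)^2=I$. Let $O(z)$ be the query operator with $f(x)$ replaced by $R_x(z)$. Running the algorithm with $O(z)$ gives the vectors
\[
\phi_r(z)=\sum_{|A|\le r}v_{r,A}\otimes\prod_{x\in A}R_x(z)\,\ket{0\cdots0}.
\]
At $z=\alpha$ the $R_x$ are commuting $\pm1$ observables. In the state $\ket{0\cdots0}$ their outcomes are independent, with means $h(x)\sin\alpha$. So $O(\alpha)$ is unitary, and this run simulates a noisy copy of $h$ exactly.

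\emph{Taylor coefficients.} Write $\phi_r(z)=\sum_kz^k\phi_{r,k}$. Each factor $h(x)$ comes with a factor $\sin z$. Hence $\phi_{r,k}$ is a polynomial of degree at most $k$ in the values of $h$.

Suppose for a moment that $h$ is uniformly random. The inner product of the terms for $A\ne A'$ has a factor of mean zero at any point $x$ that lies in exactly one of the two sets. Also $\|R_x(z)\ket0\|^2=|\cos z|^2+|\sin z|^2\le e^{2|z|^2}$. Therefore $\Exp_h\|\phi_r(z)\|^2\le e^{2T|z|^2}$. Averaging over the circle $|z|=T^{-1/2}$ gives $\sum_kT^{-k}\Exp_h\|\phi_{r,k}\|^2\le e^2$. With the notation $\|\cdot\|_*=(\Exp_h\|\cdot\|^2)^{1/2}$, we conclude that
\begin{equation}\label{eq:taylor}
\|\phi_{r,k}\|_*\le e\,T^{k/2}.
\end{equation}
For $k\le j$, the polynomial $\|\phi_{r,k}\|^2$ has degree at most $2j$. So for these $k$, (\ref{eq:taylor}) holds under every $2j$-wise independent distribution.

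\emph{Truncation.} Let $\tilde\phi_r=\sum_{k\le j}\alpha^k\phi_{r,k}$. Write $O(z)=\sum_qz^qO_q$, where $\|O_q\|\le1/q!$. If $W$ is the unitary applied after query $r+1$, then
\[
WO(\alpha)\tilde\phi_r-\tilde\phi_{r+1}=W\sum_{k\le j}\ \sum_{q>j-k}\alpha^{k+q}O_q\phi_{r,k}.
\]
By (\ref{eq:taylor}), the right side has $\|\cdot\|_*$ at most $2e(j+1)\alpha^{j+1}T^{j/2}$. Since $WO(\alpha)$ is unitary and $\tilde\phi_0=\phi_0(\alpha)$, these errors add up to
\[
\|\phi_T(\alpha)-\tilde\phi_T\|_*\le\delta:=2e(j+1)\alpha^{j+1}T^{1+j/2}.
\]

Let $\Pi$ be the accepting projector. The square root of the acceptance probability is $\|\Pi\phi_T(\alpha)\|_*$, which is within $\delta$ of $\|\Pi\tilde\phi_T\|_*$. The last quantity is the same under all $2j$-wise independent distributions, because $\|\Pi\tilde\phi_T\|^2$ has degree at most $2j$. One such distribution is the uniform one, and a noisy copy of a uniform function is uniform. Hence $|\sqrt{p_1}-\sqrt{p_0}|\le2\delta$.
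\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$, $n\ge5\log_2(1/\epsilon)$ and $j\ge1$. Let $\mathcal H$ be a class of Boolean functions on $\{0,1\}^n$ that supports a $2j$-wise independent distribution. Suppose that, for every $f$, a quantum algorithm outputs with probability at least $2/3$ a Boolean function $h'$ with
\[
\ip f{h'}\ge\max_{h\in\mathcal H}\ip fh-\epsilon .
\]
Then it makes at least $c\,\epsilon^{-2+2/(j+2)}$ membership queries. In particular, agnostically learning parities and their negations requires $\Omega(\epsilon^{-4/3})$ queries.
\end{theorem}
\begin{proof}
Let $N=2^n$, and suppose the algorithm makes $T\le\epsilon^{-2}$ queries. We build a test. It runs the algorithm and then estimates $\ip f{h'}$ within $\epsilon/2$, with failure probability $0.01$. It accepts if the estimate is at least $2\epsilon$. By F1 it makes $T'=T+O(1/\epsilon)$ queries.

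Let $h\in\mathcal H$ be $2j$-wise independent, and let $f$ be a $5\epsilon$-noisy copy of $h$. By Hoeffding's inequality, $\ip fh\ge4\epsilon$ except with probability $e^{-\epsilon^2N/2}\le0.01$. When this holds and the algorithm succeeds, $\ip f{h'}\ge3\epsilon$. So $p_1\ge0.64$.

Now let $f$ be uniform. We use the dimension count of Farhi et al.\ \cite{fggs99}. The final states of the algorithm, over all $f$, lie in the span of the vectors $v_{T,A}$. This span has dimension at most $(N+1)^T$. Let $Q$ project onto it, and let $E_{h'}$ be the measurement operator for the output $h'$. For every $f$, this output has probability at most $\mathrm{tr}(QE_{h'})$. Therefore
\[
\Pr[\ip f{h'}\ge\epsilon]\le\sum_{h'}\mathrm{tr}(QE_{h'})\,e^{-\epsilon^2N/2}\le(N+1)^Te^{-\epsilon^2N/2}.
\]
Since $N\ge\epsilon^{-5}$ and $T\le\epsilon^{-2}$, this is at most $0.01$ for small $\epsilon$. So $p_0\le0.02$.

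Thus $\sqrt{p_1}-\sqrt{p_0}\ge1/2$. Lemma~\ref{lem:fool} with $\alpha=\arcsin(5\epsilon)\le8\epsilon$ gives
\[
T'\ge\big(8e(j+1)\big)^{-2/(j+2)}(8\epsilon)^{-2+2/(j+2)}=\Omega\big(\epsilon^{-2+2/(j+2)}\big),
\]
with a constant that does not depend on $j$. This is $\Omega(\epsilon^{-4/3})$ for every $j\ge1$, so the $O(1/\epsilon)$ extra queries are negligible. For the last claim, a uniformly random signed parity is pairwise independent, so we may take $j=1$.
\end{proof}

The proof uses the correctness of the algorithm only on noisy copies of a random $h\in\mathcal H$. The lower bound therefore holds already for random persistent noise. Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that improper agnostic learning of parities under the uniform distribution has quantum query complexity $\tilde\Theta(\epsilon^{-4/3})$ whenever $n\ge5\log_2(1/\epsilon)$.

Theorem~\ref{thm:lower} also shows that the exponent $4/3$ does not extend to all classes. For $1\le d<n$, a random polynomial of degree at most $d$ over $\mathbb F_2$ is $(2^{d+1}-1)$-wise independent. Under the same conditions on $n$ and $\epsilon$, agnostically learning this class needs $\Omega(\epsilon^{-2+2/(2^d+1)})$ queries. For quadratic polynomials this is $\Omega(\epsilon^{-8/5})$.

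\end{document}
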